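# Attainable Sets and the Optimal Decay Rate for Bilinear Neutral Type Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear neutral and retarded equations with constant coefficients and delays, in which a control of unrestricted size enters the coefficients of the delayed terms affinely. Under a recurrence condition, finitely many moments of the controlled term that are independent at late times can be prescribed arbitrarily. This yields simultaneous steering of several solutions by one control in the irreducible, not purely atomic case, and a controllability criterion for one delay and an undelayed drift. For every equation of the class, the least Lyapunov exponent is expressed through fixed characteristic roots and the least exponent of the difference part.

Let $h_1,\dots,h_m$ be positive numbers, not necessarily commensurable, $h=\min h_i$, $r=\max h_i$; let $F$ be an $n\times n$ matrix, $A$ an $n\times 2mn$ matrix and $V$ an arbitrary linear space of $n\times 2mn$ matrices, all real; let $\Omega$ be the set of locally bounded measurable functions $v:[0,\infty)\to V$; let $X=W^{1,2}([-r,0],R^n)$, $\|\varphi\|^2=|\varphi(0)|^2+\|\dot\varphi\|_{L^2}^2$. The *state* of a function $x$ is $x_t=x(t+\cdot)\in X$, and its *output* is
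$$y(t)=\operatorname{col}\big(\dot x(t-h_1),\dots,\dot x(t-h_m),x(t-h_1),\dots,x(t-h_m)\big).$$

A control $v\in\Omega$ and an initial function $\varphi\in X$ determine a unique solution of
$$\dot x(t)=Fx(t)+(A+v(t))y(t),\quad t\ge0,\qquad x_0=\varphi. \tag{1}$$
We put $S_v(t)\varphi=x_t$ and $w_v(t)=v(t)y(t)$. A typical instance, with one scalar control $u$, is
$$\dot x(t)=(A_0+u(t)A_1)\dot x(t-h_1)+Fx(t)+F_1x(t-h_2). \tag{2}$$

We shall compare (1) with the equation having an additive *input* $w\in L^2_{loc}$,
$$\dot x(t)=Fx(t)+Ay(t)+w(t). \tag{3}$$
Let $e^{\lambda t}\Gamma(\lambda)\xi$ be the output of $e^{\lambda t}\xi$, and put
$$\Delta(\lambda)=\lambda I-F-A\Gamma(\lambda),\qquad G(\lambda)=\Gamma(\lambda)\Delta(\lambda)^{-1}.$$
Let $\Theta$ be the additive semigroup generated by the delays; it is a locally finite subset of $[h,\infty)$. Expanding $G$ in powers of $A\Gamma(\lambda)(\lambda I-F)^{-1}$, we get a series of proper rational functions multiplied by $e^{-\lambda\theta}$, $\theta\in\Theta$. Hence the output of (3) is
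$$y=y_\varphi+g*w,\qquad g=g^a+g^c,\qquad g^a=\sum_{\theta\in\Theta}D_\theta\,\delta(t-\theta),\qquad g^c=\sum_{\theta\in\Theta}\gamma_\theta(t)1_{t>\theta}. \tag{4}$$
Here $y_\varphi$ is the output for $w=0$; the $D_\theta$ are constant matrices; the $\gamma_\theta$ are exponential polynomials, regarded as functions on the whole axis. The matrices $D_\theta$, $\gamma_\theta(\sigma)$ span the same space as the values of $G$ at real points. Relations between measurable functions are understood almost everywhere.

<u>DEFINITION 1.</u> Let $\mathcal M$ be the field of quotients of real-analytic functions on $R^1$. A *bundle* is an $\mathcal M$-linear subspace $W\subset\mathcal M^n$. Its fibre $W(t)\subset R^n$ is spanned by the values of a basis and is defined outside a discrete set. A *section* of $W$ is a function $w\in L^2_{loc}$ with $w(t)\in W(t)$.

Sums and intersections of bundles are taken fibre by fibre. The shifts of an analytic vector function span the constant bundle generated by its values, so a shift-invariant bundle is constant.

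<u>DEFINITION 2.</u> For $B\in V$, $\theta\in\Theta$, $\sigma\in R^1$, the maps
$$f\mapsto BD_\theta f(\cdot-\theta),\qquad f\mapsto B\gamma_\theta(\sigma)f(\cdot-\sigma)$$
are called an *atomic letter* of length $\theta$ and a *smooth letter* of length $\sigma$. A bundle is *invariant* if all letters map it into itself. For an invariant $W$, let $W^+\subset W$ be the least invariant bundle containing the images of $W$ under the smooth letters. Let $W_\varphi$ be the least invariant bundle with $Vy_\varphi(t)\subset W_\varphi(t)$, $t\ge0$. The function $\varphi$ is *recurrent* if $W_\varphi^+=W_\varphi$.

If $W$ is invariant and $w$ is a section vanishing near $-\infty$, then by Fubini's theorem
$$V(g^a*w)(t)\subset W(t),\qquad V(g^c*w)(t)\subset W^+(t). \tag{5}$$
The method of steps now shows that, for any $v$, the output of (1) satisfies $Vy(t)\subset W(t)$, $t\ge0$, if and only if $y_\varphi$ does. In particular, $w_v$ is always a section of $W_\varphi$.

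<u>DEFINITION 3.</u> Let $Z_v(t)$ be the evolution operator in $L^2([-r,0],R^n)$ of the *difference part* of (1),
$$z(t)=(A+v(t))\operatorname{col}\big(z(t-h_1),\dots,z(t-h_m),0,\dots,0\big),$$
and put
$$\omega(v)=\limsup_{t\to\infty}\frac{\ln\|S_v(t)\|}{t},\qquad \omega^d(v)=\limsup_{t\to\infty}\frac{\ln\|Z_v(t)\|}{t},\qquad \omega^d_*=\inf_{v\in\Omega}\omega^d(v).$$
A control is *optimal* if it minimizes $\omega(v)\in[-\infty,\infty]$.

<u>DEFINITION 4.</u> Let $\widehat V$ be the linear span of the products $B_0G(\lambda_1)B_1\cdots G(\lambda_q)B_q$, where $q\ge0$, $B_i\in V$, and the $\lambda_i$ are real with $\det\Delta(\lambda_i)\ne0$. A complex number $\lambda$ is a *fixed root* if
$$\det\big(\Delta(\lambda)-K\Gamma(\lambda)\big)=0\qquad\forall K\in\widehat V.$$
Let $\alpha$ be the supremum of the real parts of the fixed roots, with $\sup\emptyset=-\infty$.

We ask which finite-dimensional targets the solutions of (1) can attain, and what exponent an optimal control gives.

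<u>THEOREM 1.</u> *Let $\varphi$ be recurrent. There is a number $L>0$, depending only on the equation and on $\varphi$, with the following property. Let $T>T_l=(2l+3)L$, let $Q:L^2([0,T],R^n)\to R^l$ be a bounded linear map, and let $Y$ be the image under $Q$ of the sections of $W_\varphi$. If the sections vanishing on $[0,T_l]$ already have the image $Y$, then*
$$\{Qw_v:\ v\in\Omega\}=Y,$$
*and infinitely differentiable controls suffice.*

<u>THEOREM 2.</u> *Let $U\subset R^n$ be the sum of the ranges of the matrices of $V$. Suppose that the restrictions to $U$ of the matrices $BD_\theta$, $B\gamma_\theta(\sigma)$, $B\in V$, generate the algebra $\operatorname{End}U$, and that not all $B\gamma_\theta(\sigma)$ vanish on $U$. Suppose that no non-trivial linear combination $\varphi$ of $\varphi_1,\dots,\varphi_k\in X$ has $Vy_\varphi\equiv0$. Let $Q:X\to R^l$ be bounded and linear, and let $Y$ be the image under $Q$ of the states that (3) reaches from zero with $U$-valued inputs. Then for all sufficiently large $T$*
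$$\big\{(QS_v(T)\varphi_1,\dots,QS_v(T)\varphi_k):\ v\in\Omega\big\}=\prod_{j=1}^k\big(QS_0(T)\varphi_j+Y\big).$$

<u>THEOREM 3.</u> *For the equation with scalar controls $u_1,\dots,u_d$*
$$\dot x(t)=Fx(t)+\sum_{i=1}^d u_i(t)\big(A_i\dot x(t-h)+F_ix(t-h)\big)$$
*the following conditions are equivalent:*

*1) for every $\varphi$ with $\varphi(0)\ne0$ and all sufficiently large $T$, the point $x(T)$ can be given any value in $R^n$;*

*2) the matrices $e^{-tF}He^{tF}$, where $t\in R^1$ and*
$$H=A_{i_1}\cdots A_{i_q}(A_iF+F_i)e^{-(q+1)hF},\qquad q\ge0, \tag{6}$$
*are not all zero and have no common invariant subspace other than $0$ and $R^n$.*

<u>THEOREM 4.</u> *For every equation (1) an optimal control exists, and*
$$\min_{v\in\Omega}\omega(v)=\max\{\alpha,\ \omega^d_*\}.$$
*For every larger number $\beta$ there is a bounded periodic control with $\omega(v)<\beta$. In particular, (1) can be made exponentially stable if and only if $\alpha<0$ and its difference part can be made exponentially stable.*

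Here $\widehat V$ is found by linear algebra, because the real values of $G$ span the same space as the coefficients of the quasi-polynomial $\Gamma\operatorname{adj}\Delta$. If some constant control removes the delayed derivatives, and in particular for retarded equations, then $\omega_*^d=-\infty$ and the optimal exponent is $\alpha$.

For (2) we have $BD_{h_1}=A_1$ and $B\gamma_{h_1}(h_1)=A_1F$. Let $h_2\le h_1$ and $F\neq0$, let $A_1$ and $F+F_1$ be invertible, and let $A_1,F$ generate the full matrix algebra; these conditions on the matrices are generic. By Theorem 2, one scalar control then steers any finite number of linearly independent initial functions to independently prescribed points.

The delay is essential. Let $J$ be the rotation of the plane by a right angle. The solutions of $\dot x=x+u(t)Jx$ satisfy $|x(t)|=e^t|x(0)|$. For every $h>0$, however, the equation $\dot x(t)=x(t)+u(t)Jx(t-h)$ satisfies the conditions of Theorem 3 and has optimal exponent $-\infty$.

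Recurrence cannot be omitted from Theorem 1. For $\dot x(t)=u(t)\dot x(t-h)$ with $\dot\varphi=1_{[-h/2,0]}$ we have $W_\varphi(t)=R^1$, but $w_v$ vanishes on half of each interval of length $h$.

<u>PROOF OF THEOREM 1.</u> Write $W=W_\varphi$. Composing $Q$ with a projection and decreasing $l$, we may assume that $Y=R^l$, $l\ge1$. Then $Qw=\int_0^T\psi(t)w(t)\,dt$ with $\psi\in L^2$. For each row $\pi\ne0$ we have $\pi\psi(t)W(t)\ne0$ on a subset of $[T_l,T]$ of positive measure.

By (4), $Qw_v$ is a finite sum of iterated integrals with the kernels
$$\psi(t_q)v(t_q)g(t_q-t_{q-1})\cdots v(t_1)g(t_1-t_0)v(t_0)y_\varphi(t_0),\qquad q\ge0.$$
It is therefore affine in the restriction of $v$ to any interval shorter than $h$. We shall choose $v$ outside one such interval so that this affine map is onto.

1\) We first fix the constants. Let $W_0$ be the least bundle, invariant or not, with $Vy_\varphi(t)\subset W_0(t)$ for $t\ge0$. Since dimensions are finite, it is already the least bundle with this property on some interval $[0,b]$. For the same reason, $W$ is spanned by the images of $W_0$ under finitely many products of letters, the empty product being allowed. We call these the *initial products*. By recurrence, $W$ is also spanned by its own images under finitely many products in which the letter applied first is smooth and the others are atomic. We call these *segments*. Let $\bar\theta$ bound all the indices $\theta$ occurring in both families.

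Put $g_\theta=\sum_{\theta'\le\theta}\gamma_{\theta'}$. This is the density of $g$ on the interval $(\theta,\theta^+)$ between $\theta$ and the next point of $\Theta$. For $\theta\le\bar\theta$ we call $D_\theta$ an *atomic link*, $\gamma_\theta$ a *front link* and $g_\theta$ a *regular link*. Their *nominal lengths* are $\theta$, $\theta$ and $(\theta+\theta^+)/2$, respectively.

Let $2\eta=\min\{\theta^+-\theta:\theta\le\bar\theta\}$. Let $C\ge b+1$ bound the total nominal length of each initial product and each segment, whichever front or regular links replace its smooth letters. Choose $L$ so that
$$L>9C,\qquad \eta\Big(\frac L{3C}-1\Big)>3C, \tag{7}$$
and put $J_i=[iL,(i+1)L]$.

2\) A *word* is an $R^l$-valued function
$$\kappa=\psi(t_q)B_qN_q(t_q-t_{q-1})\cdots B_1N_1(t_1-t_0)B_0y_\varphi(t_0),$$
where $B_i\in V$ and the $N_i$ are links. Its *ends* $t_0$ and $t_q$ range over $[0,b]$ and over an interval $[t^*,t^{**}]\subset[T_l,T]$ of length at most one. Its other points range over the whole axis, subject only to $t_i-t_{i-1}=\theta$ when $N_i$ is the atomic link $D_\theta$. The *nominal positions* of its points are obtained by laying off the nominal lengths to the left of $t^*$.

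Given $\pi\ne0$ and $j\in\{1,\dots,l\}$, we construct a word with $\pi\kappa\ne0$ on a set of positive measure. Choose $[t^*,t^{**}]$ so that $\pi\psi W\ne0$ on a subset of it of positive measure, and proceed backwards in time. Suppose that the row
$$\rho=\pi\psi(t_q)B_qN_q\cdots B_{i+1}N_{i+1}(t_{i+1}-t_i)$$
satisfies $\rho W(t_i)\ne0$ on a set of positive measure. Then $\rho$ does not annihilate the image of $W$ under one of the segments. By analyticity in the length of the smooth letter, the property persists when this segment is appended with a front link of variable length. Each front link is a linear combination of regular links, so we may use a suitable regular link instead. We do so precisely when the nominal position of $t_i$ lies in the middle third of $J_j$ or of $J_{l+1+j}$.

As soon as the nominal position is at most $C$, we append in the same way an initial product, with front links for its smooth letters. The resulting row satisfies $\rho W_0(t_0)\ne0$ on a set of positive measure. For a set of values of the other free variables of positive measure, $\rho$ is thus an analytic function of $t_0$ whose kernel is a bundle not containing $W_0$. The minimality of $W_0$ and Fubini's theorem give the required $B_0$.

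Construct $\kappa_1,\dots,\kappa_l$ in turn. At stage $j$ take $\pi$ orthogonal to $e_1,\dots,e_{j-1}$, and choose $e_j$ in the essential range of $\kappa_j$ with $\pi e_j\ne0$. Then
$$\mathcal D=\det(\kappa_1,\dots,\kappa_l),$$
where each word has its own variables, is non-zero on a set of positive measure. For fixed ends, $\mathcal D$ is analytic in the remaining free variables. The set $\Xi\subset R^{2l}$ of ends for which it is not identically zero has positive measure.

3\) Removing the regular links cuts the words into *blocks*. We give every point $p$ of every word a base time $\bar t_p\in(0,T)$ so that:

a) the ends form a density point of $\Xi$;

b) atomic and front links have their nominal lengths, and a regular link $g_\theta$ has length in $(\theta,\theta^+)$;

c) the regular links of $\kappa_j$ lie in the interior of $J_j\cup J_{l+1+j}$;

d) each $\kappa_j$ has a *marked* point $p_j$ within $h/4$ of the centre of $J_{l+1}$;

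e) base times in different blocks do not differ by an element of the group generated by $\Theta$.

Indeed, almost every point of $\Xi$ satisfies a), and satisfies e) for the end blocks. To place the ends there, and one point of each word at the centre of $J_{l+1}$, we must change the total length of each of the word's two groups of regular links by at most $3C$. Each group has at least $L/(3C)-1$ links. If the change is divided equally among them, no point moves by more than $2C$, and (7) gives b) and c). A small displacement of the remaining blocks gives e).

4\) Let $\varepsilon>0$ be small, let $B_p$ be the matrix standing at the point $p$, and put
$$v(t)=\sum_p\phi_p(t-\bar t_p)B_p,\qquad \phi_p\in C_0^\infty(-\varepsilon,\varepsilon),\qquad s_p=t_p-\bar t_p.$$
Then $Qw_v$ is a sum over *paths*, that is, sequences of points with increasing base times. A path through two marked points contributes nothing. Let $\Phi_j$ be the sum over the paths through $p_j$. If $\det(\Phi_1,\dots,\Phi_l)\ne0$ for some functions $\phi_p$, then multiplying the $\phi_{p_j}$ by arbitrary numbers gives every value of $Qw_v$, and the theorem follows.

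Suppose that this determinant is always zero. Its part of degree one in every $\phi_p$ is a sum over the partitions of all the points into $l$ paths, the $j$-th of which passes through $p_j$. This part is the integral of $\prod\phi_p(s_p)$ against a finite signed measure, which must therefore vanish. We shall isolate $\mathcal D$ in this measure.

A step $p\to p'$ of a path carries the factor $g(t_{p'}-t_p)$. For points of different blocks this factor is an exponential polynomial, by e). For points of one block we have $\theta=\bar t_{p'}-\bar t_p\in\Theta$, and the factor is an exponential polynomial plus
$$D_\theta\,\delta(s_{p'}-s_p)+\gamma_\theta(t_{p'}-t_p)1_{s_{p'}>s_p}.$$
Multiply out, and speak of an *atomic step* or a *jump step* when the first or the second displayed summand is chosen.

Each term has a density on the subspace defined by the equations $s_{p'}=s_p$ of its atomic steps. Terms belonging to different subspaces are mutually singular. Hence the terms belonging to the subspace defined by the atomic links of our words have sum zero. Call a maximal run of points of a word joined by atomic links a *class*; it may be a single point. In each of these terms the atomic steps connect exactly the classes. Since they form disjoint increasing chains, they are exactly the atomic links. Thus one variable remains for each class. Each density is a product of indicators of jump steps and an element of a tensor power of a finite-dimensional space $\mathcal E$ of measurable functions on $(-\varepsilon,\varepsilon)$.

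Call a set $O$ of positive measure *good* if each function of $\mathcal E$ is either zero almost everywhere on $O$ or non-zero almost everywhere on $O$. Every set of positive measure has a good subset: take one that minimizes $\dim\mathcal E|_O$. Hence $(-\varepsilon,\varepsilon)$ is, up to a null set, a countable union of good sets. By a), we can assign a good set to each block so that the product of the sets of the end blocks, translated by the base times of the ends, meets $\Xi$ in positive measure. Let $\mathcal O$ be the product set on which all variables of each block lie in the good set of that block. By Fubini's theorem and induction on the number of variables, a tensor that vanishes on a subset of $\mathcal O$ of positive measure vanishes on $\mathcal O$.

Let $c_0,c_1,\dots$ be the classes of a block in the order of their base times. Give each $c_i$, $i\ge1$, a sign. Require its variable to be greater than those of all of $c_0,\dots,c_{i-1}$ if the sign is $+$, and smaller than all of them if the sign is $-$. Doing this in every block, we obtain for each choice of signs a subset of $\mathcal O$ of positive measure. On this subset, the indicator of a jump step entering a class is $1$ or $0$ according as the class has sign $+$ or $-$.

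Consequently, for each choice of signs, the sum of the tensors of the terms whose jump steps enter only classes with sign $+$ vanishes on $\mathcal O$. The alternating sum of these identities retains exactly the terms in which every $c_i$, $i\ge1$, of every block is entered by a jump step. At most one step leaves a class, so by induction $c_i$ is entered from $c_{i-1}$. Thus each block is an unbroken part of one path.

Finally, let $p\to p'$ be a regular link of $\kappa_j$. By c), each of the other $l-1$ words has a block that begins before $\bar t_p$ and ends after $\bar t_{p'}$. These blocks occupy $l-1$ different paths, none of which can contain $p$ or $p'$. They also contain all the points lying between $p$ and $p'$ in time. Hence $p\to p'$ is a step of the remaining path.

The paths are therefore the words themselves, and the only surviving tensor is $\mathcal D$. So $\mathcal D=0$ on $\mathcal O$. By analyticity this contradicts the definition of $\Xi$. ∎

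Below, $k$ solutions with a common control are treated as one solution with values in the $n\times k$ matrices. It satisfies an equation of the form (1), with all coefficients acting on the left.

<u>PROOF OF THEOREM 2.</u> Let $\mathcal A(t)\subset\operatorname{End}U_{\mathbb C}$ be the complex span of the matrices of those products of letters which have total length $t$ and contain a smooth letter. Then $\mathcal A(t)\mathcal A(s)\subset\mathcal A(t+s)$. The sum of all the $\mathcal A(t)$ is a non-zero ideal, so it equals $\operatorname{End}U_{\mathbb C}$. By varying lengths of smooth letters, we can include each element of any of these spaces in an analytic family $a(t)\in\mathcal A(t)$. We show that every $\mathcal A(t)$ is the whole algebra.

Let $c\in\mathcal A(t_0)$ have the least non-zero rank among the elements of all the $\mathcal A(t)$, and let $U'$ be its range. Every non-zero operator in $c\mathcal A(t)|_{U'}$ is invertible, so this complex space has dimension at most one. Together these spaces span $\operatorname{End}U'$. Choose a family with $\mu(t)=ca(t)|_{U'}\not\equiv0$.

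The operators $\mu(t)\mu(s)$ and $\mu(s)\mu(t)$ belong to the same one of these spaces. Where they are non-zero, comparison of determinants shows that they differ by a root of unity of order at most $\dim U'$. This factor is $1$ near $t=s$, so by analyticity all the $\mu(t)$ commute. Every other family gives multiples of $\mu(t)$ for almost all $t$. Hence $\operatorname{End}U'$ is commutative, and $c$ has rank one.

For any families $a_1,a_2$, the space $\mathcal A(t)$ contains
$$a_1(t_1)\,c\,a(s)\,c\,a_2(t_2)=\mu(s)\,a_1(t_1)\,c\,a_2(t_2),\qquad s=t-t_1-t_2-2t_0.$$
The scalar $\mu(s)$ is non-zero for almost all $(t_1,t_2)$. By continuity, $\mathcal A(t)$ contains all the operators $a_1(t_1)ca_2(t_2)$, and these span the whole algebra.

Let $W\subset U^k$ be the bundle of $(\varphi_1,\dots,\varphi_k)$. We have proved that $(\operatorname{End}U)W(\cdot-t)\subset W^+\subset W$ for all $t$. So $W=W^+$ is a constant left $\operatorname{End}U$-module. If it were smaller than $U^k$, a non-zero vector of $R^k$ would annihilate it on the right, contrary to the hypothesis on the $\varphi_j$. Thus $W=U^k$. The finite-dimensional space $Y$ is attained by inputs of some fixed duration, and Theorem 1 applies. ∎

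<u>PROOF OF THEOREM 3.</u> Only $\theta=h$ contributes to (4), and for $B_i=(A_i,F_i)$ we have
$$B_iD_h=A_i,\qquad B_i\gamma_h(\sigma)=(A_iF+F_i)e^{(\sigma-h)F}.$$
For a subspace $E\subset R^n$, let $W_E$ be the bundle spanned by the functions $He^{tF}\xi$, with $\xi\in E$ and $H$ as in (6). Let $E'$ be the span of all the vectors $e^{-tF}He^{tF}\xi$. Atomic letters preserve $W_E$. The images of $W_E$ under a smooth letter followed by any number of atomic ones span $W_{E'}$.

Let $\varphi(s)=e^{sF}\xi$, and let $E$ be the least subspace containing $\xi$ with $E'\subset E$. Then $W_\varphi=W_E$ and $W_\varphi^+=W_{E'}$, and
$$x(T)=e^{TF}\Big(\xi+\int_0^Te^{-tF}w_v(t)\,dt\Big)\in e^{TF}(\xi+E').$$
If 2) fails, then $E'\ne R^n$ for some $\xi\ne0$, so 1) fails. If 2) holds and $\xi\ne0$, then $E=E'=R^n$. By analyticity, sections supported in any interval give every value of the integral, and Theorem 1 applies. An arbitrary initial function with $\varphi(0)\ne0$ is brought to the above form by the zero control in time $h$. ∎

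<u>PROOF OF THEOREM 4.</u> Spaces are complexified where necessary. We use the fact that a closed subspace preserved by a resolvent for large real $z$ is, by analytic continuation, preserved by it throughout the same component of the resolvent set.

1\) We show that $\omega(v)\ge\omega^d(v)$. Identify $X$ with $R^n\oplus L^2$. The embedding $W^{1,2}\subset L^2$ is compact, so $S_v(t)$ differs from $0\oplus Z_v(t)$ by a compact operator. By Dirichlet's approximation theorem there is a sequence $\nu\to\infty$ along which $e^{i\nu h_j}\to1$ for all $j$. For $\zeta\in L^2$ the functions $e^{i\nu\,\cdot}\zeta$ tend weakly to zero. Since $Z_v(t)$ is a finite sum of weighted shifts by sums of delays, $\|Z_v(t)(e^{i\nu\,\cdot}\zeta)\|\to\|Z_v(t)\zeta\|$. Hence $\|S_v(t)\|\ge\|Z_v(t)\|$.

2\) We show that $\omega(v)\ge\operatorname{Re}\lambda$ for every fixed root $\lambda$. The entire function $d_K=\det(\Delta-K\Gamma)$ is asymptotic to $z^n$ as $z\to+\infty$, so it is not identically zero. Choose $K_0\in\widehat V$ for which its order of vanishing at $\lambda$ is least, and put
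$$G_0(z)=G(z)\big(I-K_0G(z)\big)^{-1}=\sum_j G^{(j)}(z-\lambda)^j.$$
The Neumann series and analytic continuation give $\widehat VG^{(j)}\widehat V\subset\widehat V_{\mathbb C}$.

For $K\in\widehat V$ and real $c$, the function $\det(I-cKG_0)=d_{K_0+cK}/d_{K_0}$ is holomorphic at $\lambda$. Hence so is $\operatorname{tr}KG_0$. The span $\mathcal B$ of the matrices $KG^{(j)}$, $j<0$, is therefore an algebra of matrices of trace zero, and so it is nilpotent.

Take $\xi\ne0$ with $\Delta(\lambda)\xi=K_0\Gamma(\lambda)\xi$, and put $\varphi(s)=e^{\lambda s}\xi$ and $W=\widehat V_{\mathbb C}\Gamma(\lambda)\xi$. Let $\mathcal R$ be the closure of the set of states that (3) reaches from zero with $W$-valued inputs. Since $\widehat VG(z)W\subset W$, the method of steps gives
$$S_v(t)\varphi-e^{\lambda t}\varphi\in\mathcal R\qquad\forall v\in\Omega.$$
It remains to prove that $\varphi\notin\mathcal R$.

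For $\zeta\in X$, continue the solution with the constant gain $K_0$ in place of $v$, and let $\operatorname{res}\zeta$ be the residue at $\lambda$ of the Laplace transform of its output. This transform has the form $G_0(z)\Pi_1(z)\zeta+\Pi_2(z)\zeta$, where $\Pi_1,\Pi_2$ are entire functions with values in the bounded operators. Hence $\operatorname{res}$ is continuous.

Let $\zeta$ be reached at time $0$ by a $W$-valued input $w$. Then $w'=(w-K_0y)1_{t<0}$ is also $W$-valued, and the transform differs from $G_0\widehat{w'}$ by an entire function. Thus $\operatorname{res}\mathcal R\subset\sum_{j<0}G^{(j)}W$. But $\operatorname{res}\varphi=\Gamma(\lambda)\xi$. So $\varphi\in\mathcal R$ would give $W\subset\mathcal BW$, whence $W=0$, $\mathcal R=0$ and $\varphi=0$, which is false.

3\) We turn to the upper bound. Fix $\beta>\max\{\alpha,\omega^d_*\}$. For some control and some $\tau>0$ we have $\|Z_v(\tau)\|<e^{\beta\tau}$. Hence there are bounded periodic controls with $\omega^d(v)<\beta$. Let $v$ be any such control, let $\tau$ be its period, and put $M=S_v(\tau)$. Suppose that $\omega(v)>\beta$.

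By 1), the essential spectral radius of $M$ is less than $e^{\beta\tau}$. So the spectral projection $P$ of $M$ for $|z|\ge e^{\beta\tau}$ has finite rank $k\ge1$. Let $e\in X^k$ be a basis of its range, with $Me=e\Lambda$. The operator
$$\mathsf M\zeta=M\zeta\Lambda^{-1},\qquad\zeta\in X^k,$$
fixes $e$ and has essential spectral radius less than $1$. Let $\mathsf P$ be its spectral projection for the eigenvalue $1$. In 4)–6) we find a control $v'$ and a time $T$ with
$$PS_{v'}(T)P=0. \tag{8}$$

4\) Let $\mathfrak W$ be the class of invariant bundles of $n\times k$ matrices with $W(t+\tau)=W(t)\Lambda$. It is closed under sums, intersections and shifts. For $W\in\mathfrak W$ put
$$\mathcal S_s=\{\zeta\in X^k:\ Vy_\zeta(t)\subset W(s+t),\ t\ge0\}.$$
Let $\mathcal R_s$ be the closure of the set of states reached at time $s$ from zero by compactly supported sections of $W$. By (5), $\mathcal R_s\subset\mathcal S_s$. The operator $S_0(t)$ maps $\mathcal S_s,\mathcal R_s$ into $\mathcal S_{s+t},\mathcal R_{s+t}$. Moreover,
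$$(S_v(t)-S_0(t))\mathcal S_0\subset\mathcal R_t,\qquad \mathcal S_{s+\tau}=\mathcal S_s\Lambda,\qquad \mathcal R_{s+\tau}=\mathcal R_s\Lambda.$$
Thus $\mathsf M$, and with it $\mathsf P$, preserves $\mathcal S_0$ and $\mathcal R_0$. The number
$$\chi(W)=\dim\mathsf P\mathcal S_0-\dim\mathsf P\mathcal R_0$$
is the algebraic multiplicity of the eigenvalue $1$ of the operator $\zeta\mapsto S_0(\tau)\zeta\Lambda^{-1}$ on $\mathcal S_0/\mathcal R_0$. We claim that $\chi\equiv0$.

For $0<s<\tau$, this operator and the corresponding one on $\mathcal S_s/\mathcal R_s$ are products of the same two maps in opposite orders. So $\chi$ is unchanged by shifts of $W$.

The space $\mathsf P\mathcal S_0=\mathcal S_0\cap\mathsf PX^k$ increases with $W$ and respects intersections. The space $\mathsf P\mathcal R_0$ increases with $W$ and respects sums, because compactly supported sections of $W+W'$ vanishing near a suitable discrete set are sums of sections of $W$ and $W'$. Hence
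$$\chi(W+W')+\chi(W\cap W')\ge\chi(W)+\chi(W').$$
Among the bundles that maximize $\chi$, take one of greatest dimension. By this inequality it contains its own shifts, so it is constant.

Suppose that $\chi>0$ for this constant bundle. Then $S_0(t)$ induces a strongly continuous semigroup on $\mathcal S_0/\mathcal R_0$, and $S_0(\tau)\zeta=\zeta\Lambda$ for a non-zero class $\zeta$. The characteristic polynomial of $\Lambda$, evaluated at $S_0(\tau)$, annihilates $\zeta$. So the induced operator $S_0(\tau)$ shares an eigenvalue with $\Lambda$. The non-zero eigenvalues of a strongly continuous semigroup at time $\tau$ are the numbers $e^{\lambda\tau}$, with $\lambda$ an eigenvalue of its generator [2, Theorem IV.3.7]. Thus the generator on the quotient has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge\beta$.

Since $W$ is constant and invariant, $Vy\subset W$ implies $\widehat Vy\subset W$. Therefore the semigroup of (1) with any constant gain $K\in\widehat V$ in place of $v$ induces the same semigroup on the quotient. Its resolvent equation reduces to a linear system with the matrix $\Delta(z)-K\Gamma(z)$, so its resolvent is holomorphic outside the discrete zero set of $d_K$. On our eigenvector the induced resolvent equals $(z-\lambda)^{-1}$. Hence $d_K(\lambda)=0$ for all $K\in\widehat V$, contrary to $\beta>\alpha$. The claim is proved.

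5\) Now let $W=W_e$, and let $\bar y$ be the output from $e$ under the control $v$. Then $\bar y(t+\tau)=\bar y(t)\Lambda$. The invariant bundle $W(\cdot+\tau)\Lambda^{-1}$ contains $V\bar y$ and has the same dimension as $W$, so it equals $W$. Thus $W$ and $W^+$ belong to $\mathfrak W$. Since $e\in\mathsf P\mathcal S_0$ and $\chi(W)=0$,
$$e=\mathsf P\zeta\in\mathcal R_0, \tag{9}$$
where $\zeta$ is a state reached at time $0$ by a compactly supported section $w$ of $W$.

We show that $e$ is recurrent. Continue $w$ to $t>0$ by $w=vy$, $y=g*w$; it remains a section of $W$. Define $w^a$ and $y^a=g^a*w^a$ by $w^a=w$ for $t<0$ and $w^a=vy^a$ for $t>0$. By (5) and the method of steps, $w-w^a$ is a section of $W^+$, and
$$V(y-y^a)(t)\subset W^+(t).$$
For $t>0$, the function $y^a$ consists of delayed values of a solution of the difference part.

Take $B\in V$ and $\psi\in L^2(0,\tau)$ with $\psi(t)\perp W^+(t)$. Let $\ell$ be the functional that assigns to an initial state the integral over $[0,\tau]$ of the scalar product of $\psi$ with $B$ times its output under $v$. Then
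$$\ell(\mathsf M^N\zeta)=\int_0^\tau\big\langle\psi(t),\,By^a(t+N\tau)\Lambda^{-N}\big\rangle\,dt.$$
This tends to zero exponentially, because $\omega^d(v)<\beta$. Hence $\ell((z-\mathsf M)^{-1}\zeta)$ is holomorphic at $z=1$, and $\ell(e)=\ell(\mathsf P\zeta)=0$. It follows that $V\bar y(t)\subset W^+(t)$ on $[0,\tau]$, and then for all $t\ge0$. By minimality, $W^+=W$.

6\) Let $Y=P\mathcal R_0$, with $P$ acting on each column, and let $T=N\tau$. Put $Qw=Px_T\Lambda^{-N}$, where $x$ solves (3) with zero initial function. The map $Q$ sends the sections of $W$ into $Y$. The finite-dimensional space $Y$ is attained by inputs of a fixed duration, so the hypothesis of Theorem 1 holds for large $N$.

Therefore the points $PS_{v'}(T)e\Lambda^{-N}$, $v'\in\Omega$, fill a coset of $Y$. For $v'=v$ we get the point $e$, which lies in $Y$ by (9). So the coset contains zero, and (8) follows.

7\) Let $v_N$ be the periodic control whose period consists of $N$ periods of $v$, then $v'|_{[0,T]}$, then $N$ more periods of $v$. Its monodromy operator is $M^NS_{v'}(T)M^N$. By (8),
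$$\|M^NS_{v'}(T)M^N\|\le \mathrm{const}\,\|M^N\|\,\|M^N(I-P)\|\le e^{N\tau(\omega(v)+\beta)+o(N)}.$$
Together with the submultiplicativity of the norms of the operators $Z$, this gives
$$\limsup_{N\to\infty}\omega(v_N)\le\frac{\omega(v)+\beta}2,\qquad \limsup_{N\to\infty}\omega^d(v_N)\le\omega^d(v)<\beta.$$
Let $\bar\omega$ be the infimum of $\omega(v)$ over the bounded periodic controls with $\omega^d(v)<\beta$. If $\bar\omega>\beta$, we obtain $\bar\omega\le(\bar\omega+\beta)/2$, a contradiction. Thus $\bar\omega\le\beta$. Since $\beta>\max\{\alpha,\omega_*^d\}$ was arbitrary, this proves the assertion on periodic controls and, with 1) and 2), the value of the infimum.

To attain it, take numbers $\beta_j$ strictly decreasing to $\max\{\alpha,\omega^d_*\}$ and bounded periodic controls $v^j$ with $\|S_{v^j}(t)\|\le C_je^{\beta_jt}$, $C_j\ge2$. Apply them one after another, for times $T^{(j)}$ so long that $\ln(C_1\cdots C_{j+1})=o(T^{(j)})$. The resulting control is optimal. ∎

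In conclusion we indicate the relation to earlier work. Equation (1) was suggested by Gorgodze's problem [1], where a measurable control stands in the coefficient of the delayed derivative and necessary conditions of optimality are obtained under finite-dimensional boundary conditions. The theorems above describe what such a control can achieve globally. They do not cover the variable delays, nonlinear right-hand sides or bounded control sets allowed in [1], and Theorem 4 does not compute $\omega_*^d$ in general.

Without delay, bilinear systems are governed by Lie groups and semigroups [3, 4], and their attainable sets need not be affine. For gains of the form $BK(t)C$ with a free matrix $K$, stabilization is Brockett's problem [5]. The closest results known to us concern finite-dimensional plants, in discrete time [6], in continuous time [7], and with a delay in the feedback [8, 9]. Theorem 4 allows an arbitrary space $V$, including a single matrix of any rank, and an infinite-dimensional neutral plant. To our knowledge, neither this result nor the affine description of attainable sets has appeared before.

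Fixed roots follow the idea of the fixed modes of Wang and Davison [10]. The removal of some such modes by time-varying gains goes back to [11], and $\widehat V$ is a quadratically invariant hull in the sense of [12]. Step 7) uses the known device of sending expanding directions into contracting ones. It appears in Leonov's work on Brockett's problem and in the theory of Lyapunov exponents, and we follow the form used by Bochi and Morris [13]. The minimal rank argument in Theorem 2 is adapted from a standard proof of Burnside's theorem, and the choice of the largest maximizer in step 4) of Theorem 4 is the Harder–Narasimhan argument.
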